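# Steplength optimization on all levels and the best scaled multigrid V-cycle

Claude

*Autonomous unpublished manuscript*

**Summary.** We study symmetric multigrid V-cycles for symmetric positive definite problems, with a steplength for the coarse grid correction on every level. Suppose that some fixed steplengths, which need not be known, make the V-cycles of all levels contractions with a common bound. We prove that a line search without parameters then gives a level-independent contraction too. No Galerkin relation or regularity is assumed. If the fixed steplengths only confine the spectra to an interval $[a,b]$ with $a>0$, a suitably over-relaxed line search removes a fraction of order $(a/b)^2$ of the error energy in each cycle. Up to logarithms, no deterministic rule that ignores the finer levels can guarantee more. For Reusken's steplength we determine the sharp range in which such a comparison holds. The results are applied to plain aggregation for two Poisson model problems.

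## 1. Introduction

In [11] Reusken analyzes a V-cycle in which the coarse grid correction on one level is multiplied by the steplength that minimizes the energy. He remarks that the same can be done on all levels at very little cost, but that this nonlinear algorithm is harder to analyze.

For Galerkin coarse matrices this algorithm is the K-cycle of Notay and Vassilevski [10] with one inner iteration. Hu, Vassilevski and Xu [6] prove uniform convergence of such cycles under the classical approximation and smoothing properties. They also show that these cycles are not worse than the standard V-cycle.

Steplengths matter most, however, when the standard V-cycle fails. With plain aggregation the Galerkin correction is too small by a fixed factor on every level, and it is enlarged by over-correction [1], [2], [9]. Without the Galerkin relation the V-cycle can diverge [12]. Fixed steplengths are a delicate remedy, because their errors multiply: if each is ten percent too small, the contribution of the coarsest of $k+1$ levels is wrong by a factor $0.9^k$. So the natural question is whether a line search works *whenever some choice of steplengths works*. We know of no earlier general result of this kind. In this paper we give a positive answer for symmetric V-cycles.

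We consider two rules. Rule A is that of [11]. Rule B has the same numerator, but its denominator is the energy of the *smoothed* coarse grid correction. The idea of measuring the smoothed correction is due to Míka and Vaněk [9], whose two-level method uses a different numerator. Either steplength may be multiplied by a constant $\omega$.

Assume that there are fixed steplengths for which the V-cycle preconditioned operators of all levels have their spectra in $[a,b]$, and put $\kappa=b/a$. We prove the following.

- Rule B is a level-independent contraction for every $\omega>b/2$ (Theorem 1). So $\omega=1$ works whenever the linear cycles contract uniformly. For general $b$, one universal sequence of values of $\omega$ removes the parameter.
- For $\omega=b$, a cycle removes at least the fraction $1/(2\kappa^2)$ of the error energy. No deterministic rule that chooses a steplength without looking at finer levels can guarantee more than $O(\kappa^{-2}\log^2\kappa)$ in one cycle (Theorem 2).
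- Given $b$, rough estimates of one eigenvalue per level yield a linear V-cycle with condition number at most $3\kappa^2$ (Theorem 3).

For rule A with $\omega=1$ the comparison holds as long as the required over-correction stays below 2 (Theorem 4). Standard aggregation lies at this threshold. In a one-dimensional Poisson example the algorithm proposed in [11] needs of the order of $\sqrt{\log(1/h)}$ cycles, and this order is exact (Theorem 5). For the periodic two-dimensional Poisson problem with $2\times2$ aggregates and red-black Gauss-Seidel smoothing, rule B with $\omega=1$ has contraction number at most $\sqrt{7/8}$ on every grid (Theorem 6).

The proofs do not try to show that the computed steplengths are close to the good ones. They follow the *angle* between the computed correction and that of the unknown linear cycle, in a norm defined by the latter. A line search fixes the scale only up to a bounded factor, but it does so anew on each level, and these factors do not multiply.

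## 2. V-cycles combined with steplength optimization

For $0\le l\le k$ let $U_l$ be a finite dimensional real space with scalar product $\langle\cdot,\cdot\rangle$, and let $L_l$ be symmetric positive definite on $U_l$. We write $(u,v)=\langle L_lu,v\rangle$ and $\|\cdot\|$ for the energy inner product and norm. Adjoints, denoted by $*$, and inequalities between operators refer to the energy inner products.

The prolongations $p_l:U_{l-1}\to U_l$ are arbitrary linear maps, and the restrictions are their transposes $r_l=p_l^T$. We do not require $L_{l-1}=r_lL_lp_l$. The post-smoothing on level $l$ is a consistent linear iteration with error operator $S_l$, where $\|S_l\|\le1$. The pre-smoothing has error operator $S_l^*$.

**Algorithm.** The following procedure approximates $L_l^{-1}f$.

```
function V(l, f);
if l = 0 then V := L_0^{-1} f else
begin
   u := presmoothing(0, f);
   d := r_l (f - L_l u);
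   z := V(l-1, d);
   choose the steplength tau_l;
   V := postsmoothing(u + tau_l p_l z, f)
end;
```

Put $J_l=S_lp_l$ and fix $\omega>0$. The two rules are

$$\text{(A)}\quad \tau_l=\omega\,\frac{\langle d,z\rangle}{\langle L_{l-1}z,z\rangle},\qquad\qquad \text{(B)}\quad \tau_l=\omega\,\frac{\langle d,z\rangle}{\langle L_lJ_lz,J_lz\rangle},$$

with $\tau_l=0$ if the denominator vanishes. Rule A with $\omega=1$ is the algorithm of [11, Remark 4.2].

One cycle for the problem $L_ku^*=f$ replaces an iterate $u$ by $u+\sigma y$. Here $y=V(k,f-L_ku)$, and $\sigma$ minimizes the energy norm of the new error. If $v=u^*-u$ is the old error, the new error $F(v)$ satisfies

$$\|F(v)\|^2=\|v\|^2-\frac{(y,v)^2}{\|y\|^2},\tag{1}$$

with $F(v)=v$ if $y=0$. The contraction number is $\rho=\sup_{v\ne0}\|F(v)\|/\|v\|$.

**Remark 2.1.** On each level, rule B needs one extra post-smoothing with zero right-hand side, one matrix-vector product and two inner products. With rule B the map $F$ does not change if the coarse operators $L_l$ are multiplied by arbitrary positive constants and the $S_l$ are kept. Indeed, such a constant only rescales the output of its level, and $\tau_lz$ does not depend on the scale of $z$.

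Let $D_0=I$ and $D_l=I-S_lS_l^*$, so that $0\le D_l\le I$. Let $v_l$ be the exact solution of the problem passed to level $l$, and let $y_l$ be the result returned. From the procedure we read off

$$v_k=v,\qquad v_{l-1}=J_l^*v_l,\qquad y_0=v_0,\qquad y_l=D_lv_l+\tau_lJ_ly_{l-1}.\tag{2}$$

The numerator in both rules is $(y_{l-1},v_{l-1})=(J_ly_{l-1},v_l)$. So for $\omega=1$, rule B is the exact line search for the level $l$ problem, starting from zero, in the direction $J_ly_{l-1}$.

With fixed steplengths $t_1,\dots,t_k>0$ the procedure is linear. It returns $B_lv_l$, where

$$B_0=I,\qquad B_l=D_l+t_lJ_lB_{l-1}J_l^*.\tag{3}$$

This is the usual additive form of the V-cycle (cf. [5]). The error operator of the linear cycle is $I-B_l$. We call (3) the *reference cycle*. It occurs only in the analysis, and we always suppose that all $B_l$ are positive definite.

**Lemma 2.2.** *For both rules the following holds. If $v_l=0$ then $y_l=0$. If $v_l\neq0$ then $(y_l,v_l)>0$, and $\tau_{l+1}>0$ when $l<k$.*

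*Proof.* The first statement is clear from (2). If $(y_l,v_l)=(J_{l+1}y_l,v_{l+1})>0$, then neither denominator vanishes, so $\tau_{l+1}>0$. We prove $(y_l,v_l)>0$ by induction, the case $l=0$ being trivial. By (2),

$$(y_l,v_l)=(D_lv_l,v_l)+\tau_l(y_{l-1},v_{l-1}).$$

If $v_{l-1}\ne0$, the last term is positive. Otherwise the right-hand side equals $(B_lv_l,v_l)>0$. □

## 3. Comparison with the best fixed steplengths

On $U_l$ we introduce the norm $|y|_l=(B_l^{-1}y,y)^{1/2}$. The following lemma is the easy half of the standard identity for additive preconditioners (cf. [13]).

**Lemma 3.1.** *For $u\in U_l$ and $z\in U_{l-1}$ we have*

$$|D_lu+J_lz|_l^2\le(D_lu,u)+t_l^{-1}|z|_{l-1}^2 .$$

*Proof.* For $x\in U_l$ the Cauchy-Schwarz inequality and (3) give

$$\begin{aligned}(D_lu+J_lz,x)&\le(D_lu,u)^{1/2}(D_lx,x)^{1/2}+|z|_{l-1}\,(B_{l-1}J_l^*x,J_l^*x)^{1/2}\\&\le\big((D_lu,u)+t_l^{-1}|z|_{l-1}^2\big)^{1/2}(B_lx,x)^{1/2}.\end{aligned}$$

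Now take $x=B_l^{-1}(D_lu+J_lz)$. □

Fix $v\ne0$. With $w_l=t_{l+1}\cdots t_k$ and $w_k=1$ we define

$$e_l=w_l\,(D_lv_l,v_l),\qquad g_l=w_l\,\frac{(y_l,v_l)^2}{|y_l|_l^2}\quad(g_l=0\text{ if }y_l=0).$$

Then $g_0=e_0$, and (2), (3) give $(B_kv,v)=e_0+\dots+e_k$. The quotient $g_k/(B_kv,v)$ is the squared cosine of the angle between $y_k$ and $B_kv$ in the norm $|\cdot|_k$. Since $\|y_k\|^2\le\lambda_{\max}(B_k)|y_k|_k^2$, equation (1) yields

$$1-\frac{\|F(v)\|^2}{\|v\|^2}\ \ge\ \frac{\lambda_{\min}(B_k)}{\lambda_{\max}(B_k)}\cdot\frac{g_k}{e_0+\dots+e_k}.\tag{4}$$

The growth of $g_l$ is governed by the function

$$\varphi_s(g,e)=\frac{(g+se)^2}{g+s^2e}\qquad(s>0,\ \ g,e\ge0,\ \ \varphi_s(0,0)=0).$$

**Lemma 3.2.** *The following holds.*

(a) *$\varphi_s(g,e)\ge g+s(2-s)e$.*

(b) *For $s\ge1$, $\varphi_s(g,e)$ is non-increasing in $s$, and $\varphi_s(g,e)\ge e$.*

(c) *$\Delta=\varphi_2(g,e)-g$ is nonnegative, $e\le\Delta+\frac12\sqrt{g\Delta}$, and $\varphi_2(g,e)^2\le g^2+8e^2$.*

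(d) *For $s>2$ we have $\varphi_s(g,e)\ge4(s-1)s^{-2}g$, with equality if $e=(s-2)s^{-2}g$.*

*Proof.* We may assume $(g,e)\neq(0,0)$. The inequality $X^2/Y\ge2\lambda X-\lambda^2Y$ gives (a) for $\lambda=1$ and the bound in (d) for $\lambda=2/s$. The equality in (d) follows by substitution.

The derivative of $\varphi_s$ with respect to $s$ has the sign of $eg(1-s)$. Also $(g+se)^2\ge e(g+s^2e)$ for $s\ge1$. This proves (b).

Finally $\Delta=4e^2/(g+4e)\le e$. Hence $e^2=\Delta e+g\Delta/4$, which gives the first inequality in (c). The second follows from $\Delta(2g+\Delta)\le2\Delta(g+4e)=8e^2$. □

We measure the steplength on level $l$ by the number

$$s_l=\frac{t_l\,(y_{l-1},v_{l-1})}{\tau_l\,|y_{l-1}|_{l-1}^2}\qquad(s_l=1\text{ if }v_{l-1}=0).\tag{5}$$

It is positive by Lemma 2.2.

**Lemma 3.3.** *For $1\le l\le k$ we have*

$$w_l(y_l,v_l)=e_l+g_{l-1}/s_l\qquad\text{and}\qquad g_l\ge\varphi_{s_l}(g_{l-1},e_l).$$

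*The second relation is an equality if equality holds in Lemma 3.1.*

*Proof.* From (5) and $w_{l-1}=t_lw_l$ we get

$$w_l\tau_l(y_{l-1},v_{l-1})=g_{l-1}/s_l,\qquad w_l\,t_l^{-1}\tau_l^2\,|y_{l-1}|^2_{l-1}=g_{l-1}/s_l^2.\tag{6}$$

For $v_{l-1}=0$ all terms in (6) vanish. The first identity and (2) give the first claim. The second identity and Lemma 3.1 give $w_l|y_l|_l^2\le e_l+g_{l-1}/s_l^2$. So for $v_l\ne0$,

$$g_l\ge\frac{(e_l+g_{l-1}/s_l)^2}{e_l+g_{l-1}/s_l^2}=\varphi_{s_l}(g_{l-1},e_l).$$

For $v_l=0$ both sides are zero. □

Note that in Lemma 3.2(a) the coefficient of $g$ is exactly one. As long as $s_l<2$, a wrong steplength loses part of the new contribution $e_l$, but nothing of what the coarser levels have gained.

**Assumption 3.4.** There are $t_1,\dots,t_k>0$ and $0<a\le b$ such that $aI\le B_l\le bI$ for $0\le l\le k$. We put $\kappa=b/a$.

Since $B_0=I$, we have $a\le1\le b\le\kappa$.

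**Remark 3.5.** In the usual situations this assumption just says that the condition numbers of the $B_l$ are bounded. If $\dim U_{l-1}<\dim U_l$, then $J_l^*$ has a nontrivial kernel, so $\lambda_{\min}(B_l)\le1$. Also $\lambda_{\max}(B_l)\ge\|D_l\|$, and $\|D_l\|=1$ for Gauss-Seidel smoothing.

**Theorem 1.** *Let Assumption 3.4 hold, and use rule B with $\omega>b/2$. Then*

$$\rho^2\le1-\frac c\kappa,\qquad c=\min\Big\{\frac a{a+\omega},\ \frac b\omega\Big(2-\frac b\omega\Big)\Big\}>0 .$$

*In particular, the following holds.*

(a) *If $\|I-B_l\|\le\delta<1$ for all $l$, then $\omega=1$ gives $\rho^2\le1-\frac49(1-\delta)^2$.*

(b) *For $\omega=b$ we have $\rho^2\le1-\frac1{2\kappa^2}$. For $b\le\omega\le2b$ we have $\rho^2\le1-\frac1{3\kappa^2}$.*

*Proof.* Since $g_0=e_0$ and $c\le1$, by (4) it suffices to prove

$$g_l\ge g_{l-1}+c\,e_l\qquad(1\le l\le k).\tag{7}$$

If $v_{l-1}=0$, then $s_l=1$, and (7) follows from Lemma 3.3. Otherwise write $z=y_{l-1}$, $s=s_l$ and $s_*=a/(a+\omega)$. Assumption 3.4 and Lemma 3.1 give

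$$\|J_lz\|^2\le b\,|J_lz|_l^2\le b\,t_l^{-1}|z|^2_{l-1}.$$

Inserting rule B into (5), we obtain

$$s=\frac{t_l\,\|J_lz\|^2}{\omega\,|z|_{l-1}^2}\le\frac b\omega .$$

First let $s\ge s_*$. The concave function $s(2-s)$ is at least $c$ at both ends of $[s_*,b/\omega]$. So (7) follows from Lemmas 3.3 and 3.2(a).

Now let $s<s_*$. In this case we estimate $|y_l|_l$ in another way. Assumption 3.4, rule B and (6) yield

$$w_l|\tau_lJ_lz|_l^2\le\frac{w_l}a\,\tau_l^2\|J_lz\|^2=\frac\omega a\,w_l\tau_l(z,v_{l-1})=\frac\omega a\cdot\frac{g_{l-1}}s .$$

By Lemma 3.1 also $w_l|D_lv_l|_l^2\le e_l$. The triangle and Cauchy-Schwarz inequalities now give

$$w_l|y_l|_l^2\le\Big(1+\frac\omega a\Big)\Big(e_l+\frac{g_{l-1}}s\Big).$$

With the first relation of Lemma 3.3 we conclude that

$$g_l\ge s_*\Big(e_l+\frac{g_{l-1}}s\Big)\ge g_{l-1}+s_*e_l .$$

This proves (7).

For (a) take $a=1-\delta$ and $b=1+\delta$. Then $c=(1-\delta)/(2-\delta)$, and $(2-\delta)(1+\delta)\le9/4$. For (b) note that $\omega\ge b$ implies $c=(1+\omega/a)^{-1}$. □

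If $b\ge2$, the theorem needs an upper bound for $b$. This can be avoided, because by (1) a cycle with an unsuitable $\omega$ does no harm. Write the cycle number as $i=2^j(2i'+1)$, and put

$$n(i)=2^j+(i'\bmod2^j),\qquad\omega_i=2^{n(i)-1}.$$

The sequence $\omega_i$ begins with $1,2,1,8,1,4,1$.

**Corollary 3.6.** *Use rule B with $\omega=\omega_i$ in the $i$-th cycle. Under Assumption 3.4, the error is reduced by a factor $\varepsilon\le\frac12$ within*

$$C\kappa^2(1+\log\kappa)^2\log(1/\varepsilon)$$

*cycles, where $C$ is an absolute constant. The method uses no information about $a$, $b$ or the $t_l$.*

*Proof.* Take $n$ with $b\le2^{n-1}<2b$, so that $n\le2+\log_2\kappa$. Let $2^j\le n<2^{j+1}$. The equation $n(i)=n$ holds on a residue class modulo $2^{2j+1}$, and $2^{2j+1}\le2n^2$. Hence Theorem 1(b) applies to at least one of any $2n^2$ consecutive cycles. The other cycles do not increase the error. □

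**A lower bound.** The reference cycle with an optimal steplength on the finest grid removes a fraction of order at least $\kappa^{-1}$ of the error energy, whereas Theorem 1 gives $\kappa^{-2}$. This loss is essentially unavoidable.

Call a steplength rule *local* if $\tau_l$ is a function of $a$, $b$, $k$, the right-hand side on level $l$, and the operators of the levels $0,\dots,l$. We put no restriction on the cost of evaluating this function. Rules A and B are local.

**Theorem 2.** *For every $\kappa>1$ and every local rule there is a hierarchy with Galerkin coarse operators which satisfies Assumption 3.4 with $a=1$, $b=\kappa$, and for which*

$$\rho^2\ge1-\frac{\lceil\log_2(\kappa^2+1)\rceil^2}{\kappa^2-1}.$$

*Proof.* Let $N=\lceil\log_2(\kappa^2+1)\rceil$ and $k=2^N-1\ge\kappa^2$. We define hierarchies $H_1,\dots,H_k$ that differ only on the finest level.

Take $U_l=\mathbb R^{l+1}$ for $l<k$, $U_k=\mathbb R^{2k}$, and $L_l=I$ for all $l$. For $1\le l<k$ the prolongation appends a zero, and $S_l$ replaces the last coordinate by zero. The operator $S_k$ replaces the last $k$ coordinates by zero. In $H_i$ the finest prolongation acts on the unit vectors $\mathbf u_j$ by

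$$p_k\mathbf u_j=\sqrt{\lambda_j}\,\mathbf u_j+\sqrt{1-\lambda_j}\,\mathbf u_{k+j},\qquad\lambda_j=\begin{cases}\kappa^{-2},&j<i,\\1,&j\ge i.\end{cases}$$

All prolongations are isometries, so the Galerkin relations hold.

In $H_i$ choose $t_k=\kappa$, $t_{i-1}=\kappa$ if $i\ge2$, and $t_l=1$ otherwise. For $l<k$ the matrix $B_l$ is diagonal with entries in $\{1,\kappa\}$. The entries of $B_{k-1}$ are $\kappa$ for $j<i$ and $1$ for $j\ge i$. So the entries of $B_k$ are $\kappa$ for $i\le j\le k$ and $1$ otherwise. Thus Assumption 3.4 holds.

In $H_i$ take $v=\sum_{j\le k}\lambda_j^{-1/2}\mathbf u_j$. Then $D_kv=0$ and $v_{k-1}=(1,\dots,1)$. A local rule therefore produces the same vector $y_{k-1}=(z_1,\dots,z_k)$ in every $H_i$, and $y_k$ is a multiple of $\sum_j\sqrt{\lambda_j}z_j\mathbf u_j$. Moreover,

$$\|v\|^2=k+(i-1)(\kappa^2-1)\ge i(\kappa^2-1).$$

Suppose that $1-\rho^2\ge\gamma>0$ in every $H_i$, and put $Z=|\sum_jz_j|$. By (1) we have $Z>0$ and

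$$Z^2\ge\gamma\,i(\kappa^2-1)\sum_{j\ge i}z_j^2\qquad(1\le i\le k).$$

For $i=1,2,4,\dots,2^{N-1}$ the Cauchy-Schwarz inequality gives

$$\sum_{j=i}^{2i-1}|z_j|\le Z\big(\gamma(\kappa^2-1)\big)^{-1/2}.$$

These $N$ sums add up to at least $Z$. Hence $\gamma\le N^2/(\kappa^2-1)$. □

**Remark 3.7.** In $H_i$ the steplength $t_{i-1}=\kappa^2$ (if $i\geq2$), with all others equal to one, gives $B_k=I$. So for local rules an assumption on the finest level alone is not enough.

**Linear cycles.** For use with the conjugate gradient method one wants a linear preconditioner. The mechanism of Theorem 1 also works for operators.

**Theorem 3.** *Let Assumption 3.4 hold, let all $J_l$ be nonzero, and let $\omega\ge b$. Put $C_0=I$ and $C_l=D_l+\tau_lJ_lC_{l-1}J_l^*$, where the numbers $\tau_l>0$ are chosen successively in any way such that*

$$b\le\tau_l\,\|J_lC_{l-1}J_l^*\|\le\omega .$$

*Then every $C_l$ has condition number at most $\kappa(1+\omega)/a$. For $\omega=2b$ this is at most $3\kappa^2$.*

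*Proof.* We show by induction that $m_lB_l\le C_l\le M_lB_l$ with positive numbers satisfying $M_l/m_l\le(1+\omega)/a$. For $l=0$ take $m_0=M_0=1$.

Put $\theta=\tau_l/t_l$. Then

$$b\le\tau_l\|J_lC_{l-1}J_l^*\|\le\theta M_{l-1}\|B_l\|\le\theta M_{l-1}b,$$

so $\theta M_{l-1}\ge1$. By (3) it follows that

$$\min\{1,\theta m_{l-1}\}\,B_l\le C_l\le\theta M_{l-1}B_l .$$

If $\theta m_{l-1}\le1$, take $m_l=\theta m_{l-1}$ and $M_l=\theta M_{l-1}$. Otherwise $B_l\le C_l\le(1+\omega)I\le(1+\omega)a^{-1}B_l$. □

For $\omega=2b$ the norms have to be known only within a factor two, however many levels there are.

**The steplength of [11].** Rule A takes its scale from $L_{l-1}$. So the relevant operator is $t_lB_{l-1}$, which compares the scaled coarse correction of the reference cycle with the exact coarse grid solution. We add a number $t_{k+1}>0$ to treat all levels alike.

**Theorem 4.** *Assume that $aI\le t_{l+1}B_l\le bI$ for $0\le l\le k$, with $a>0$, and use rule A. Put $\alpha=\min\{1,a/\omega\}$ and $\beta=b/\omega$. Then $\rho^2\le1-c\,a/b$, where*

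(a) *$c=\min\{s(2-s)\mid s\in\{a/\omega,\,b/\omega\}\}$ if $\beta<2$;*

(b) *$c=\big(\alpha^{-1}+\sqrt{k/8}\big)^{-1}$ if $\beta=2$;*

(c) *$c=\alpha(1-q)q^k$ with $q=4(\beta-1)/\beta^2$, if $\beta>2$.*

*Proof.* By (4) we have to show that $g_k\ge c\sum_le_l$. If $v_{l-1}\ne0$, rule A and (5) give

$$s_l=\frac{t_l\,\|y_{l-1}\|^2}{\omega\,|y_{l-1}|_{l-1}^2}\in[a/\omega,\,b/\omega].$$

Otherwise $s_l=1$. So (a) follows from Lemmas 3.3 and 3.2(a).

In (b) and (c) we have $\alpha\le s_l\le\beta$. Put $\Delta_l=g_l-g_{l-1}$. If $s_l\le1$, then $\Delta_l\ge\alpha e_l$ by Lemma 3.2(a).

(b) For $1\le s_l\le2$ we use Lemma 3.2(b) and (c). In all cases we get $\Delta_l\ge0$ and

$$e_l\le\alpha^{-1}\Delta_l+\tfrac12\sqrt{g_{l-1}\Delta_l}.$$

Since $\sum_{l=1}^kg_{l-1}\Delta_l\le g_k^2/2$, the Cauchy-Schwarz inequality gives

$$\sum_{l=0}^ke_l\le\alpha^{-1}g_k+\tfrac12\sqrt{k/2}\;g_k .$$

(c) For $1\le s_l\le\beta$ we use Lemma 3.2(b) and (d). In all cases we get $g_l\ge\alpha e_l$ and $g_l\ge qg_{l-1}$. Thus $e_l\le\alpha^{-1}q^{l-k}g_k$, and summation over $l$ completes the proof. □

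We show below that the dependence on $k$ in (b) and (c) really occurs.

## 4. Steplength optimization in aggregation multigrid methods

**The one-dimensional Poisson problem.** Fix an aggregate size $m\ge2$. Let $U_l$ consist of the functions on $\{0,1,\dots,m^{l+1}\}$ that vanish at both ends, so that the finest mesh size is $h=m^{-k-1}$. We take

$$L_l=\mathrm{tridiag}(-1,2,-1),\qquad(p_lu)(i)=u(\lfloor i/m\rfloor).$$

The Galerkin relations hold. Pre- and post-smoothing both solve exactly for the unknowns whose index is not a multiple of $m$. For $m=2$ this is half a red-black Gauss-Seidel sweep.

**Theorem 5.** *In this example the standard V-cycle ($\tau_l=1$, no line search) has contraction number $1-m^{-k}$, and rule B with $\omega=1$ is an exact solver. For rule A with $\omega=1$ the following holds.*

(a) *If $m=2$, then*

$$\frac1{1+\sqrt{k/8}}\le1-\rho^2\le\sqrt{\frac8{k+1}} .$$

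*Moreover, for some starting error at least $\sqrt{(k+1)/32}$ cycles are needed to halve $\|v\|^2$. So the worst case number of cycles for this reduction is of exact order $\sqrt k$.*

(b) *If $m\ge3$ and $q=4(m-1)/m^2$, then $(1-q)q^k\le1-\rho^2\le q^k$.*

*Proof.* The operator $J_l$ is linear interpolation, and $S_l$ is the orthogonal projection onto its range. Since $\|J_lz\|^2=\|z\|^2/m$, we have $mJ_lJ_l^*=S_l=I-D_l$. So $t_l=m$ gives $B_l=I$, and equality holds in Lemma 3.1.

For rule B with $\omega=1$ we get $s_l=1$. Hence $g_k=\sum_le_l$ and $F(v)=0$. For rule A with $\omega=1$ we get $s_l=m$ whenever $v_{l-1}\ne0$, and so

$$g_l=\varphi_m(g_{l-1},e_l),\qquad\|F(v)\|^2=\|v\|^2-g_k .\tag{8}$$

The lower bounds for $1-\rho^2$ follow from Theorem 4 with $a=b=m$.

Put $\Phi_l=m^{k-l}J_k\cdots J_{l+1}$, which is a multiple of an isometry. The space $U_k$ is the orthogonal sum of the nonzero spaces $\Phi_lD_lU_l$. The components of $v$ are $x_l=\Phi_lD_lv_l$, and

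$$\|x_l\|^2=e_l,\qquad\Phi_lv_l=x_0+\dots+x_l .$$

In particular, the numbers $e_l\ge0$ can be prescribed freely. The standard V-cycle returns $\sum_lm^{l-k}x_l$, which gives its contraction number.

For (b) take $e_0=1$ and $e_l=(m-2)m^{-2}q^{l-1}$ for $l\ge1$. By (8) and Lemma 3.2(d) we have $g_k=q^k$, while $\|v\|^2\ge1$.

For (a), note that (8) and Lemma 3.2(c) imply

$$g_k\le\sqrt{8(k+1)}\qquad\text{whenever all }e_l\le1.\tag{9}$$

Taking all $e_l=1$, so that $\|v\|^2=k+1$, gives the upper bound for $1-\rho^2$.

It remains to show that the condition $e_l\le1$ persists in later cycles. Let $\hat y_l$ be the orthogonal projection of $\Phi_lv_l$ onto the span of $\Phi_ly_l$. Then $\hat y_0=x_0$ and $\|\hat y_l\|^2=g_l$. By (2) and rule A we have $\Phi_ly_l=x_l+\frac12\hat y_{l-1}$. Therefore

$$\hat y_l=\frac{g_{l-1}+2e_l}{g_{l-1}+4e_l}\,(\hat y_{l-1}+2x_l),$$

where the quotient lies in $[0,1]$ and $0/0$ is read as $1$. So $\hat y_k=\sum_l\vartheta_lx_l$ with $0\le\vartheta_l\le2$. The components of $F(v)=v-\hat y_k$ are $(1-\vartheta_l)x_l$, and none of them has grown. By (9), every cycle thus lowers the squared error by at most $\sqrt{8(k+1)}$. Since it starts at $k+1$, the claim follows. □

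**Remark 4.1.** The condition $\omega>b/2$ in Theorem 1 is sharp too. Let $b\ge\max\{1,2\omega\}$, $U_l=\mathbb R^{l+1}$ and $L_l=I$. Let $p_l$ multiply the last coordinate by $\sqrt b$ and append a zero, and let $S_l$ replace the last coordinate by zero. Then $t_l=1$ gives $B_l=\mathrm{diag}(b,\dots,b,1)$, and equality holds in Lemma 3.1.

Choose $v$ with all $e_l=1$. Rule B gives $s_l=b/\omega\ge2$, so $g_k\le\sqrt{8(k+1)}$ by Lemma 3.2(b) and (c). Since $\|y_k\|\ge|y_k|_k$ and $\|v\|^2\ge(k+1)/b$, we obtain $1-\rho^2\le b\sqrt{8/(k+1)}$.

**The two-dimensional Poisson problem.** Let $U_l$ be the space of functions on the periodic grid $(\mathbb Z/2^{l+2}\mathbb Z)^2$, taken modulo constants and represented by functions of mean zero. Let $A$ denote the five-point operator with stencil $4,-1$ on any of these grids. The prolongation is piecewise constant on $2\times2$ aggregates. The Galerkin operators obtained from $L_k=A$ are $L_l=2^{k-l}A$.

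Call a point $x$ black if $x_1+x_2$ is odd, and red otherwise. Pre-smoothing consists of $\nu\ge1$ Gauss-Seidel sweeps in the order black, red. Post-smoothing uses the reverse order.

We verify Assumption 3.4 by a two-sided form of McCormick's smoothing condition [8]. Kwak [7] obtains a non-expansive transfer for this type of grid by changing the prolongation. Here the smoother has that effect.

**Lemma 4.2.** *For all $l\ge1$ and $\nu\ge1$ we have $\frac34D_l\le I-2J_lJ_l^*\le2D_l$.*

*Proof.* We drop the index $l$ and work with complex functions. The operator $\Pi=pp^*$ is the orthogonal projection onto the range of $p$. With $u=S^*v$, the two claims are

$$2\|u\|^2-\|v\|^2\ \le\ 2\|\Pi u\|^2\ \le\ \tfrac14\|v\|^2+\tfrac34\|u\|^2 .\tag{10}$$

Here we may use the energy of $A$ instead of that of $L_l$.

The error operators $R_r$ and $R_b$ of the red and black half-sweeps are orthogonal projections, and $S^*=(R_rR_b)^\nu$. For a grid frequency $\xi$ put

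$$\mu=\tfrac12(\cos\xi_1+\cos\xi_2),\qquad\lambda=\mu^2,\qquad\eta=\cos^2\tfrac12(\xi_1-\xi_2).$$

Let $\psi_\xi(x)$ be $\exp(\mathrm i\xi\cdot x)$ at black points and $\mu\exp(\mathrm i\xi\cdot x)$ at red points. Then $A\psi_\xi$ equals $4(1-\lambda)\psi_\xi$ at black points and vanishes at red points. We take $\xi$ modulo $(\pi,\pi)$ and omit the constant function. The $\psi_\xi$ then form an orthogonal basis of the range of $R_r$.

Write $u=\sum c_\xi\psi_\xi/\|\psi_\xi\|$. From $R_rR_b\psi_\xi=\lambda\psi_\xi$ we get $S^*S\psi_\xi=\lambda^{2\nu-1}\psi_\xi$. So the vectors $S\psi_\xi$ are orthogonal, and Bessel's inequality gives

$$\|v\|^2\ge\sum|c_\xi|^2/\lambda .\tag{11}$$

If $\lambda=0$ then $c_\xi=0$. Such terms are omitted here and below.

Now let $\chi$ be the coarse Fourier mode of frequency $2\xi\ne0$. With $n$ the number of fine points, direct computation gives

$$\|\psi_\xi\|^2=2n(1-\lambda),\qquad\|p\chi\|^2=2n(\sin^2\xi_1+\sin^2\xi_2),\qquad|(p\chi,\psi_\xi)|^2=4n^2(1-\lambda)^2\eta .$$

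The function $p\chi$ is orthogonal to all basis functions except those for $\xi$ and $\xi+(0,\pi)$. We give these two the indices 1 and 2. Elementary trigonometry shows that

$$\eta_1+\eta_2=1,\qquad\lambda_i\le\eta_i,\qquad\sqrt{\lambda_1}+\sqrt{\lambda_2}\le1,$$

$$T:=1-\lambda_1-\lambda_2=\tfrac12(\sin^2\xi_1+\sin^2\xi_2)>0 .$$

Hence $2\|\Pi u\|^2$ is the sum, over the coarse frequencies, of $|z_1c_1+z_2c_2|^2$, where

$$|z_i|^2=\eta_i(1-\lambda_i)/T .$$

The only basis function with $2\xi=0$ has $\lambda=0$ and plays no part. By (11), it remains to prove

$$\sum_{i=1}^2\Big(2-\frac1{\lambda_i}\Big)|c_i|^2\ \le\ |z_1c_1+z_2c_2|^2\ \le\ \sum_{i=1}^2\frac{1+3\lambda_i}{4\lambda_i}|c_i|^2 .\tag{12}$$

With $x=\sqrt{\lambda_i}$ we have

$$\frac{4x^2(1-x^2)}{1+3x^2}\le2x(1-x)=1-x^2-(1-x)^2\le T .$$

Thus $\sum_i4\lambda_i|z_i|^2/(1+3\lambda_i)\le\eta_1+\eta_2=1$. The Cauchy-Schwarz inequality gives the right half of (12).

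The left half is trivial unless some $\lambda_i$ exceeds $\frac12$, say $\lambda_1$. Then $\eta_2<\frac12$ and $\lambda_2<\frac14$. Put $Q=1+|z_2|^2\lambda_2/(1-2\lambda_2)$. Writing $z_1c_1=(z_1c_1+z_2c_2)-z_2c_2$ and using the Cauchy-Schwarz inequality, we get

$$|z_1c_1|^2\le Q\Big(|z_1c_1+z_2c_2|^2+\Big(\frac1{\lambda_2}-2\Big)|c_2|^2\Big).$$

So it suffices to show that $Q\le|z_1|^2\lambda_1/(2\lambda_1-1)$. This follows from

$$TQ=T+\lambda_2\,\frac{\eta_2(1-\lambda_2)}{1-2\lambda_2}\le1-\lambda_1\le\frac{\lambda_1^2(1-\lambda_1)}{2\lambda_1-1}\le T\,\frac{|z_1|^2\lambda_1}{2\lambda_1-1}.\qquad\square$$

**Theorem 6.** *For this periodic problem the following holds for every $k$ and every $\nu\ge1$.*

(a) *Rule B with $\omega=1$ gives $\rho^2\le7/8$.*

(b) *Rule A gives a level-independent contraction for every $\omega>4/3$. For $\omega=2$ it gives $\rho^2\le23/32$.*

(c) *Rule A with $\omega=1$ gives $\rho^2\le1-\frac3{128}\big(\frac{15}{16}\big)^k$.*

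*Proof.* Take $t_l=2$. If $\frac12I\le B_{l-1}\le\frac43I$, then (3) and Lemma 4.2 give

$$\tfrac12I=D_l+\tfrac12(I-2D_l)\le B_l\le D_l+\tfrac43\big(I-\tfrac34D_l\big)=\tfrac43I .$$

So these bounds hold for all $l$. Theorem 1 with $a=\frac12$, $b=\frac43$ and $c=\frac13$ gives (a). Theorem 4 with $a=1$ and $b=\frac83$ gives (b) and (c). □

By (c), the algorithm proposed in [11] needs $O(h^{-0.094})$ cycles for a fixed error reduction on this problem. We have not determined whether its true cycle count is bounded.

**Remark 4.3.** Known theorems on linear symmetric V-cycles provide further instances of Assumption 3.4. Bramble, Pasciak and Xu [4] treat nonnested spaces and non-Galerkin operators. They use $\nu_l$ smoothing steps on level $l$, where $\beta_0\nu_l\le\nu_{l-1}\le\beta_1\nu_l$ and $\beta_0>1$. Under their smoothing condition and their regularity and approximation condition with exponent $\alpha\in(0,1]$, they prove for $t_l=1$ that

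$$(1+M\nu_l^{-\alpha})^{-1}I\le B_l\le(1+M\nu_l^{-\alpha})I,$$

with $M$ independent of $l$. In [3] these conditions are verified for the cell-centred five-point scheme with piecewise constant prolongation.

Corollary 3.6 applies to all these hierarchies, and Theorem 1(a) applies as soon as $\nu_k^\alpha>M$. By Remark 2.1, both conclusions remain true if every coarse operator is multiplied by an arbitrary unknown positive factor. For the cell-centred scheme this includes the Galerkin operators of plain aggregation.
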